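\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,scale=0.8]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathrm{T}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\wtd}{\widetilde}
\newcommand{\what}{\widehat}
\newcommand{\op}[1]{\mathscr{#1}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\toepL}{\mathcal{L}}
\newcommand{\toepU}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the Toeplitz structure in stabilizable and detectable algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of a theorem of Guo and Liang: the Riccati iterates started at zero equal $V_t^{\T}(I+T_tT_t^{\T})^{-1}V_t$ with $T_t$ block-Toeplitz, and for a stabilizable and detectable system they increase to the stabilizing solution of the discrete-time algebraic Riccati equation. The state matrix need not be stable.
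The proof expands $(I+T_tT_t^{\T})^{-1}$ in two ways, by removing the first or the last block of $T_t$.
The first expansion gives the Riccati recursion, and the second gives monotonicity.
Their difference gives the triangular Toeplitz factorization of the iterates, so one subtraction replaces the displacement-rank analysis of the original proof.
The continuous-time analogues follow under the corresponding assumptions, for every positive shift that is not an eigenvalue of the state matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{eq:dare}
	X=\op D(X):=C^{\T}C+A^{\T}X(I+BB^{\T}X)^{-1}A,
\end{equation}
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{l\times n}$, and its difference Riccati equation (DRE)
\begin{equation}\label{eq:dre}
	X_0=0,\qquad X_t=\op D(X_{t-1}).
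\end{equation}
A solution $X$ of \eqref{eq:dare} is d-stabilizing if $A_X:=(I+BB^{\T}X)^{-1}A$ has spectral radius less than $1$.
The main theorem of Guo and Liang \cite[Theorem~3.1]{GL} says that $X_t=V_t^{\T}(I+T_tT_t^{\T})^{-1}V_t$, where $V_t$ is the observability matrix and $T_t$ is the block-Toeplitz matrix of Markov parameters, and that under stabilizability and detectability $X_t$ increases to the d-stabilizing solution.
Its companion \cite[Theorem~3.2]{GL} rewrites $X_t$ through two triangular block-Toeplitz matrices, and this is the form to which their algorithm applies the fast Fourier transform.

The known routes to the main theorem, or to parts of it, are of four kinds:
\begin{enumerate}
	\item operator theory \cite{IOW}, which yields the closed form of the solution for a stable $A$, see \cite[Section~3.1]{GL};
	\item optimal control, where one finite-horizon problem is solved twice, by dynamic programming and by least squares \cite{Bertsekas,EE363}; a related analysis in continuous time, for a stable $A$, is given in \cite{MOR};
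	\item matrix induction together with a lemma that $\op D$ preserves order, the existence and uniqueness of the solution being quoted \cite{GL}; see \cite{GCLL} for an earlier form at $t=2^k$, and \cite{GLstoch,GLnare,GLhinf} for later extensions;
	\item subspace iteration, which yields convergence once the spectral splitting of the associated symplectic matrix or pencil is known, see \cite[Section~4]{Poloni}.
\end{enumerate}
The factored form takes a separate and much longer argument in \cite[Appendix~A]{GL}. It starts from a three-term inversion formula of Friedlander, Morf, Kailath and Ljung \cite{FMKL}, removes one term by a case analysis on the displacement rank, and treats $l=m$, $l>m$ and $l<m$ in turn.

In this paper both theorems are derived from one pair of expansions of $M_t=(I+T_tT_t^{\T})^{-1}$:
\[
	\mat{I&\\&M_{t-1}}-gS^{-1}g^{\T}\;=\;M_t\;=\;\mat{M_{t-1}&\\&0}+qQ_1^{-1}q^{\T},\qquad S\succ0,\quad Q_1\succ0.
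\]
After multiplication by $V_t^{\T}$ and $V_t$, the left equality is the DRE and the right one gives $X_t\succeq X_{t-1}$.
Eliminating $M_{t-1}$ between them gives the factored form.
Thus we need no order-preservation lemma, no dynamic programming, and no theory of displacement rank. The existence and uniqueness of the solution are proved along the way.

The tools are classical. Comparing two partitions of an inverse is the idea behind the Trench and Gohberg--Semencul formulae \cite{Trench,GS} and their extension in \cite{FMKL}, and summing a displacement equation is taken from \cite{KKM}. The right expansion is the innovations decomposition of linear estimation \cite{KSH}. The left one reorganizes the algebra of the induction step in \cite{GL}. The feedback bound and the identification of the limit are textbook arguments \cite{AM,Bertsekas,LR}, which we write out in full.
Our contribution is the observation that the two expansions proving the closed form and its monotonicity already contain the factorization.

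Section~\ref{sec:prelim} proves the two expansions and the inversion formula. Section~\ref{sec:dare} proves the main theorem and its factored form, and Section~\ref{sec:care} carries them over to continuous time. Section~\ref{sec:discussion} compares the proof with the earlier ones, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.}
We write $(\cdot)^{\T}$ and $(\cdot)^{\HH}$ for the transpose and the conjugate transpose, $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\otimes$ for the Kronecker product. The symbols $\succ,\succeq$ refer to the usual order on symmetric matrices. Blocks may be empty.
Two standard identities are used. The first is the Sherman--Morrison--Woodbury formula
\begin{equation}\label{eq:smw}
	(R+UV^{\T})^{-1}=R^{-1}-R^{-1}U(I+V^{\T}R^{-1}U)^{-1}V^{\T}R^{-1},
\end{equation}
valid whenever the inverses on the right exist. The second is the Schur complement formula for a positive definite matrix,
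\begin{equation}\label{eq:schur}
	\mat{P_{11}&P_{12}\\P_{21}&P_{22}}^{-1}=\mat{(P_{11}-P_{12}P_{22}^{-1}P_{21})^{-1}&*\\ *&*}.
\end{equation}
We work over $\mathbb R$. For complex data, use conjugate transposes and Hermitian forms.

\section{Preliminary}\label{sec:prelim}
Let $a$ be a column of $t$ blocks, each with $l$ rows. Denote by $\toepL(a)$ the lower triangular block-Toeplitz matrix with first block column $a$, and by $\toepU(a)$ the upper triangular one with last block column $a$. In terms of the upward shift $N$,
\begin{equation}\label{eq:U}
	\toepU(a)=\mat{N^{t-1}a&\cdots&Na&a},\qquad N=\mat{0&I_{l(t-1)}\\0&0}\in\mathbb R^{lt\times lt},\qquad N^t=0.
\end{equation}
Given $t\ge1$, $Y\in\mathbb R^{l\times m}$ and $D\in\mathbb R^{l(t-1)\times m}$, put
\begin{equation}\label{eq:partitions}
	T_t=\toepL\left(\mat{Y\\D}\right)=\mat{Y&0\\D&T_{t-1}}=\mat{T_{t-1}&0\\ *&Y},
\end{equation}
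and write $M_k=(I+T_kT_k^{\T})^{-1}$ for $k=t-1,t$. The Toeplitz structure says that the same $T_{t-1}$ occurs in both partitions.

\begin{lemma}\label{lm:two}
Let $q=\mat{Q_2\\Q_1}$, with $Q_1\in\mathbb R^{l\times l}$, be the last block column of $M_t$. Let $g=\mat{Y\\M_{t-1}D}$ and $S=I+Y^{\T}Y+D^{\T}M_{t-1}D$. Then $S\succ0$, $Q_1\succ0$, and
\begin{subequations}\label{eq:two}
\begin{align}
	M_t&=\diag(I_l,M_{t-1})-gS^{-1}g^{\T},\label{eq:first}\\
	M_t&=\diag(M_{t-1},0)+qQ_1^{-1}q^{\T}.\label{eq:last}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Since $M_{t-1}$ and $M_t$ are positive definite, so are $S$ and $Q_1$.
The first partition in \eqref{eq:partitions} gives
\[
	M_t^{-1}=\diag(I_l,M_{t-1}^{-1})+\mat{Y\\D}\mat{Y\\D}^{\T},
\]
and \eqref{eq:smw} turns this into \eqref{eq:first}.
The second partition shows that the leading block of $M_t^{-1}$ is $M_{t-1}^{-1}$. By \eqref{eq:schur}, the Schur complement of $Q_1$ in $M_t$ is therefore $M_{t-1}$, which is \eqref{eq:last}.
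\end{proof}

The next lemma is the inversion formula \cite[Lemma~2.1]{GL}. It is needed only for the factored forms.

\begin{lemma}\label{lm:inverse}
Let $Q_3$ solve $(I+DD^{\T}+T_{t-1}T_{t-1}^{\T})Q_3=D$, and put $W=I_m-Q_3^{\T}D$ and $\wtd W=W+WY^{\T}YW$. Then $\wtd W\succ0$ and
\begin{equation}\label{eq:inverse}
	M_t=\toepU\left(\mat{Q_2\\Q_1}\right)(I_t\otimes Q_1)^{-1}\toepU\left(\mat{Q_2\\Q_1}\right)^{\T}
	+\toepU\left(\mat{Q_3\\0}\right)(I_t\otimes\wtd W)^{-1}\toepU\left(\mat{Q_3\\0}\right)^{\T}.
\end{equation}
\end{lemma}
\begin{proof}
Multiply \eqref{eq:first} by $N$ on the left and $N^{\T}$ on the right, and subtract the result from \eqref{eq:last}. The terms $\diag(M_{t-1},0)$ cancel:
\begin{equation}\label{eq:displacement}
	M_t-NM_tN^{\T}=qQ_1^{-1}q^{\T}+(Ng)S^{-1}(Ng)^{\T}.
\end{equation}
Apply $N^j(\cdot)(N^j)^{\T}$ and sum over $0\le j<t$. The left side telescopes, and by \eqref{eq:U},
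\[
	M_t=\toepU(q)(I_t\otimes Q_1)^{-1}\toepU(q)^{\T}+\toepU(Ng)(I_t\otimes S)^{-1}\toepU(Ng)^{\T}.
\]
This is \eqref{eq:inverse} up to a scaling. Indeed, with $S_0=I+D^{\T}M_{t-1}D$ we have $(M_{t-1}^{-1}+DD^{\T})M_{t-1}D=DS_0$. Hence $Q_3=M_{t-1}DS_0^{-1}$ and $W=I-S_0^{-1}(S_0-I)=S_0^{-1}$. So $\mat{Q_3\\0}=NgW$ and $\wtd W=WSW\succ0$, and the factors $W$ cancel in \eqref{eq:inverse}.
\end{proof}

\section{DARE}\label{sec:dare}
The DARE \eqref{eq:dare} belongs to the control system
\begin{equation}\label{eq:system}
	x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad k=0,1,2,\dots.
\end{equation}
The hypothesis of this section is that of \cite{GL}:
\[
	\fbox{$(A,B)$ is d-stabilizable and $(C,A)$ is d-detectable.}
\]
The former means that $\rho(A+BF)<1$ for some $F$. The latter means that $Av=\lambda v$, $Cv=0$ and $|\lambda|\ge1$ force $v=0$. By the Hautus test \cite{Hautus}, $(A,B)$ is d-stabilizable if and only if $(B^{\T},A^{\T})$ is d-detectable.

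For $X\succeq0$, \eqref{eq:smw} shows that $I+BB^{\T}X$ is nonsingular and
\begin{equation}\label{eq:D}
	\op D(X)=C^{\T}C+A^{\T}XA-A^{\T}XB(I+B^{\T}XB)^{-1}B^{\T}XA.
\end{equation}
In particular $\op D$ is continuous on the positive semi-definite matrices.

\subsection{The closed form}\label{ssec:closed}
\begin{theorem}[{\cite[Theorem~3.1]{GL}}]\label{thm:main}
Write
\begin{equation}\label{eq:VT}
	V_t=\mat{C\\CA\\\vdots\\CA^{t-1}},\qquad
	T_t=\toepL\left(\mat{0\\V_{t-1}B}\right)=\mat{0&&&\\CB&0&&\\\vdots&\ddots&\ddots&\\CA^{t-2}B&\cdots&CB&0}.
\end{equation}
The iterates of the DRE \eqref{eq:dre} satisfy
\begin{equation}\label{eq:closed}
	X_t=V_t^{\T}(I+T_tT_t^{\T})^{-1}V_t\quad\text{and}\quad X_t\succeq X_{t-1},\qquad t=1,2,\dots.
\end{equation}
If $(A,B)$ is d-stabilizable and $(C,A)$ is d-detectable, then $X_t$ converges to a matrix $X_\star$ that is both the unique d-stabilizing solution and the unique positive semi-definite solution of \eqref{eq:dare}.
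\end{theorem}
\begin{proof}
\emph{Formula and monotonicity.}
Put $P_t=V_t^{\T}M_tV_t$ and $P_0=0$, and note that
\[
	V_t=\mat{C\\V_{t-1}A}=\mat{V_{t-1}\\CA^{t-1}}.
\]
In Lemma~\ref{lm:two} take $Y=0$ and $D=V_{t-1}B$, so that $g^{\T}V_t=B^{\T}P_{t-1}A$ and $S=I+B^{\T}P_{t-1}B$. Multiplied by $V_t^{\T}$ and $V_t$, the two identities \eqref{eq:two} read
\[
	P_t=\op D(P_{t-1}),\qquad P_t=P_{t-1}+(q^{\T}V_t)^{\T}Q_1^{-1}(q^{\T}V_t),
\]
the first by \eqref{eq:D}. This proves \eqref{eq:closed}.

\emph{Convergence.}
Choose $F$ with $\rho(A+BF)<1$, and run \eqref{eq:system} from any $x_0$ with $u_k=Fx_k$. The first $t$ inputs and outputs, stacked into vectors $u$ and $y$, satisfy $y=V_tx_0+T_tu$. Since $M_t^{1/2}\mat{I&-T_t}$ has orthonormal rows,
\[
	x_0^{\T}X_tx_0=\|M_t^{1/2}(y-T_tu)\|^2\le\|y\|^2+\|u\|^2\le\sum_{k=0}^\infty\left(\|Cx_k\|^2+\|Fx_k\|^2\right)<\infty.
\]
So the nondecreasing sequence $\{X_t\}$ has a limit $X_\star\succeq0$, and $X_\star=\op D(X_\star)$ by continuity.

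\emph{Stability and uniqueness.}
Let $X\succeq0$ be any solution. Since $A=(I+BB^{\T}X)A_X$,
\[
	X=C^{\T}C+A^{\T}XA_X=C^{\T}C+A_X^{\T}(X+XBB^{\T}X)A_X.
\]
If $A_Xv=\lambda v$ with $|\lambda|\ge1$, then $\|Cv\|^2+\|B^{\T}XA_Xv\|^2=(1-|\lambda|^2)v^{\HH}Xv\le0$. Thus $Cv=0$ and $Av=A_Xv=\lambda v$, so $v=0$. Hence every positive semi-definite solution is d-stabilizing.
Finally, take $X=X_\star$ and let $Z$ be any d-stabilizing solution. Then
\[
	Z-X=A^{\T}ZA_Z-A_X^{\T}XA=A_X^{\T}\left[(I+XBB^{\T})Z-X(I+BB^{\T}Z)\right]A_Z=A_X^{\T}(Z-X)A_Z.
\]
Iterating gives $Z-X=(A_X^k)^{\T}(Z-X)A_Z^k\to0$, so $Z=X_\star$.
\end{proof}

\begin{remark}\label{rk:infinite}
Let $\op V,\op T$ be the infinite versions of \eqref{eq:VT}. Theorem~\ref{thm:main} gives $X_\star=\op V^*(I+\op T\op T^*)^{-1}\op V$ as a limit of finite sections, which is the sense in which \cite{GL} obtains this formula for an unstable $A$.
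It can also be read as a convergent series. Let $\op K$ be the infinite block lower triangular matrix whose $t$-th block row is $Q_1^{-1/2}q^{\T}$, taken from $M_t$ and padded with zeros. By \eqref{eq:last}, its leading sections satisfy $K_t^{\T}K_t=M_t$. Hence
\[
	\op K(I+\op T\op T^{\T})\op K^{\T}=I,\qquad X_\star=(\op K\op V)^{\T}(\op K\op V).
\]
All sums in the first identity and in $\op K\op V$ are finite. The columns of $\op K\op V$ are square summable even when those of $\op V$ are not.
\end{remark}

\subsection{The factored form}\label{ssec:factored}
\begin{theorem}[{\cite[Theorem~3.2]{GL}}]\label{thm:factored}
For $t\ge2$ put $L=\toepL(V_{t-1}B)$, and let
\[
	(I+LL^{\T})\mat{Q_2\\Q_1}=\mat{0\\I_l},\qquad
	(I+LL^{\T})\mat{Q_4\\Q_3}=V_{t-1}B,\qquad
	W=I_m-\mat{Q_4\\Q_3}^{\T}V_{t-1}B,
\]
where $Q_1\in\mathbb R^{l\times l}$ and $Q_4\in\mathbb R^{l\times m}$. Then $Q_1\succ0$, $W\succ0$, and the iterates of \eqref{eq:dre} satisfy
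\[
	X_t=C^{\T}C+\Xi_1^{\T}(I_{t-1}\otimes Q_1)^{-1}\Xi_1+\Xi_2^{\T}(I_{t-1}\otimes W)^{-1}\Xi_2,
\]
where
\[
	\Xi_1=\toepU\left(\mat{Q_2\\Q_1}\right)^{\T}V_{t-1}A,\qquad
	\Xi_2=\toepU\left(\mat{Q_3\\0}\right)^{\T}V_{t-1}A.
\]
\end{theorem}
\begin{proof}
With $D=V_{t-1}B$ we have $T_t=\mat{0&0\\L&0}=\mat{0&0\\D&T_{t-1}}$. So $LL^{\T}=DD^{\T}+T_{t-1}T_{t-1}^{\T}$ and $M_t=\diag(I_l,(I+LL^{\T})^{-1})$, and \eqref{eq:closed} becomes
\[
	X_t=C^{\T}C+(V_{t-1}A)^{\T}(I+LL^{\T})^{-1}V_{t-1}A.
\]
Apply Lemma~\ref{lm:inverse} with $Y=0$. In the present notation its two generating columns are $\mat{0&Q_2^{\T}&Q_1^{\T}}^{\T}$ and $\mat{Q_4^{\T}&Q_3^{\T}&0}^{\T}$, and $\wtd W=W$. To obtain $(I+LL^{\T})^{-1}$, delete the first block row and column in \eqref{eq:inverse}. As the matrices $\toepU(\cdot)$ are block upper triangular, this deletes the first block of each generating column and replaces $I_t$ by $I_{t-1}$, which gives the claim.
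\end{proof}

\subsection{Arbitrary initial term}\label{ssec:arbitrary}
The formula for $X_0=\Gamma^{\T}\Gamma$ in \cite[Theorem~3.3]{GL} needs no new calculation. Put
\[
	\what V_t=\mat{V_t\\\Gamma A^t},\qquad \what T_t=\mat{T_t\\\Gamma\Upsilon_t},\qquad \Upsilon_t=\mat{A^{t-1}B&\cdots&AB&B}.
\]
Then $\what V_0=\Gamma$, the matrix $\what T_0$ has no columns, and
\[
	\what V_t=\mat{C\\\what V_{t-1}A},\qquad \what T_t=\mat{0&0\\\what V_{t-1}B&\what T_{t-1}}.
\]
The proofs of \eqref{eq:first} and of $P_t=\op D(P_{t-1})$ used only partitions of this form. Therefore the $t$-th iterate of $\op D$ from $\Gamma^{\T}\Gamma$ is $\what V_t^{\T}(I+\what T_t\what T_t^{\T})^{-1}\what V_t$.

\section{CARE}\label{sec:care}
We turn to the continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{eq:care}
	\op C(X):=A^{\T}X+XA-XBB^{\T}X+C^{\T}C=0.
\end{equation}
A solution $X$ is c-stabilizing if all eigenvalues of $A-BB^{\T}X$ have negative real part. The hypothesis is now
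\[
	\fbox{$(A,B)$ is c-stabilizable and $(C,A)$ is c-detectable.}
\]
That is, $Av=\mu v$, $Cv=0$ and $\Re\mu\ge0$ force $v=0$, and the same holds with $A^{\T},B^{\T}$ in place of $A,C$.

Fix $\gamma>0$ such that $\what A=A-\gamma I$ is nonsingular. The Cayley transformation used in \cite[Section~4.1]{GL} produces the matrices
\begin{gather*}
	\wtd A=I+2\gamma\what A^{-1},\qquad \wtd B=\sqrt{2\gamma}\,\what A^{-1}B,\qquad \wtd C=\sqrt{2\gamma}\,C\what A^{-1},\qquad Y=C\what A^{-1}B,\\
	A_\gamma=\wtd A-\wtd BE^2Y^{\T}\wtd C,\qquad B_\gamma=\wtd BE,\qquad C_\gamma=(I+YY^{\T})^{-1/2}\wtd C,
\end{gather*}
where $E=(I+Y^{\T}Y)^{-1/2}$. Let $\op D_\gamma$ be the map $\op D$ formed from $A_\gamma,B_\gamma,C_\gamma$.

\begin{theorem}[{\cite[Theorems~4.1 and 4.2]{GL}}]\label{thm:care}
Assume the hypothesis above, and let $\gamma>0$ not be an eigenvalue of $A$. Let $X_0=0$ and $X_t=\op D_\gamma(X_{t-1})$. Form $\wtd V_t$ from $\wtd A,\wtd C$ as in \eqref{eq:VT}, and put $D=\wtd V_{t-1}\wtd B$ and $\wtd T_t=\toepL\left(\mat{Y\\D}\right)$. Then for $t\ge1$,
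\begin{equation}\label{eq:closed:care}
	X_t=\wtd V_t^{\T}(I+\wtd T_t\wtd T_t^{\T})^{-1}\wtd V_t
	=\Xi_1^{\T}(I_t\otimes Q_1)^{-1}\Xi_1+\Xi_2^{\T}(I_t\otimes\wtd W)^{-1}\Xi_2,
\end{equation}
where $Q_1,Q_2,Q_3,\wtd W$ are formed from $Y,D$ as in Section~\ref{sec:prelim}, and
\[
	\Xi_1=\toepU\left(\mat{Q_2\\Q_1}\right)^{\T}\wtd V_t,\qquad \Xi_2=\toepU\left(\mat{Q_3\\0}\right)^{\T}\wtd V_t.
\]
The sequence $\{X_t\}$ is nondecreasing and converges to the unique positive semi-definite solution of \eqref{eq:care}, which is c-stabilizing.
\end{theorem}
\begin{proof}
\emph{Formula.}
For $X\succeq0$ consider the quadratic form
\[
	J(x,u)=\|u\|^2+\|\wtd Cx+Yu\|^2+(\wtd Ax+\wtd Bu)^{\T}X(\wtd Ax+\wtd Bu).
\]
The substitution $u=Ew-E^2Y^{\T}\wtd Cx$ turns it into $\|w\|^2+\|C_\gamma x\|^2+(A_\gamma x+B_\gamma w)^{\T}X(A_\gamma x+B_\gamma w)$, whose minimum over $w$ is $x^{\T}\op D_\gamma(X)x$ by \eqref{eq:D}. Completing the square in $u$ instead, with $S=I+Y^{\T}Y+\wtd B^{\T}X\wtd B$ and $G=Y^{\T}\wtd C+\wtd B^{\T}X\wtd A$, we get
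\begin{align}
	\op D_\gamma(X)&=\wtd C^{\T}\wtd C+\wtd A^{\T}X\wtd A-G^{\T}S^{-1}G,\label{eq:Dgamma}\\
	J(x,u)&=x^{\T}\op D_\gamma(X)x+(u+S^{-1}Gx)^{\T}S(u+S^{-1}Gx).\label{eq:square}
\end{align}
Let $P_t$ be the middle expression in \eqref{eq:closed:care}, with $P_0=0$. By \eqref{eq:Dgamma}, the identity \eqref{eq:first} multiplied by $\wtd V_t^{\T}$ and $\wtd V_t$ reads $P_t=\op D_\gamma(P_{t-1})$. This proves the first equality in \eqref{eq:closed:care}, and Lemma~\ref{lm:inverse} gives the second.

\emph{Convergence.}
Suppose $A_\gamma v=\lambda v$ and $C_\gamma v=0$ with $|\lambda|\ge1$ and $v\ne0$. Then $\wtd Cv=0$ and $2\gamma\what A^{-1}v=(\lambda-1)v$. So $\lambda\ne1$, $Cv=0$ and $Av=\mu v$ with $\mu=\gamma(\lambda+1)/(\lambda-1)$. This is impossible, because $\Re\mu=\gamma(|\lambda|^2-1)/|\lambda-1|^2\ge0$. Hence $(C_\gamma,A_\gamma)$ is d-detectable. The same argument with left eigenvectors, and the Hautus test, show that $(A_\gamma,B_\gamma)$ is d-stabilizable. By Theorem~\ref{thm:main}, $X_t$ increases to the unique positive semi-definite fixed point $X_\star$ of $\op D_\gamma$.

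\emph{The limit.}
We use the standard energy balance of the Cayley transformation. For $\xi=-\what A^{-1}(\sqrt{2\gamma}\,x+Bu)$,
\[
	\wtd Cx+Yu=-C\xi,\qquad \wtd Ax+\wtd Bu=x-\sqrt{2\gamma}\,\xi,\qquad A\xi+Bu=\gamma\xi-\sqrt{2\gamma}\,x,
\]
and therefore
\[
	J(x,u)-x^{\T}Xx=\|u\|^2+\|C\xi\|^2+2\xi^{\T}X(A\xi+Bu)=\xi^{\T}\op C(X)\xi+\|u+B^{\T}X\xi\|^2.
\]
The map $(x,u)\mapsto(\xi,u+B^{\T}X\xi)$ is invertible. Comparing with \eqref{eq:square}, we see that $\diag(\op D_\gamma(X)-X,S)$ and $\diag(\op C(X),I_m)$ are congruent and so have equal rank. Thus for $X\succeq0$, $\op D_\gamma(X)=X$ if and only if $\op C(X)=0$, and $X_\star$ is the unique positive semi-definite solution of \eqref{eq:care}.
Finally, if $(A-BB^{\T}X_\star)v=\mu v$ with $\Re\mu\ge0$, then
\[
	0=v^{\HH}\op C(X_\star)v=2(\Re\mu)\,v^{\HH}X_\star v+\|Cv\|^2+\|B^{\T}X_\star v\|^2.
\]
So $Cv=0$ and $Av=\mu v$, whence $v=0$.
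\end{proof}

\section{Comparisons and discussions}\label{sec:discussion}
The table lists what each part of the result rests on, in the original proof, in the optimal control proof, and here.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.14\linewidth}p{0.27\linewidth}p{0.25\linewidth}p{0.22\linewidth}}
\hline
& Guo and Liang \cite{GL} & Optimal control & This paper\\
\hline
Closed form & three inductions (zero initial term, arbitrary initial term, CARE) & dynamic programming, then least squares and \eqref{eq:smw} & \eqref{eq:first} in all three cases\\
Monotonicity & order preservation of $\op D$, by inversion and perturbation & comparison of optimal costs & \eqref{eq:last}\\
Limit & quoted existence and uniqueness theorem & feedback bound and detectability & feedback bound and detectability\\
Factored form & an appendix of five lemmas, three of them quoted & needs a separate argument & difference of \eqref{eq:last} and the shifted \eqref{eq:first}\\
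\hline
\end{tabular}
\end{center}

The treatment of the limit is the classical one. For \eqref{eq:closed} alone the gain over the optimal control proof is small: the auxiliary optimization problem disappears, and each assertion becomes one matrix multiplication.

The large gain is in the factored form, and it has a simple cause. The general formula of \cite{FMKL} deletes the first block row and column of $I+T_tT_t^{\T}$. What remains is $M_{t-1}^{-1}+DD^{\T}$ rather than $M_{t-1}^{-1}$, so a third term appears, which must afterwards be merged with another. Splitting off the first block column of the factor $T_t$ leads to $M_{t-1}$ itself. Hence \eqref{eq:displacement} has only two terms from the start, both positive semi-definite, whatever $l$ and $m$ are.

\section{Conclusion}\label{sec:conclusion}
The Toeplitz-structured closed form of the Riccati iterates, their monotonicity, and their triangular Toeplitz factorization all follow from the two partitions \eqref{eq:partitions}. Stabilizability and detectability are used only to bound the iterates and to identify the limit. This reproves the main theorem of \cite{GL}, its factored form, and their continuous-time versions under the original hypotheses. The incorporation technique and the numerical aspects of \cite{GL} have not been revisited.

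{\small
\begin{thebibliography}{99}
\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore. \emph{Optimal Filtering}. Prentice-Hall, 1979.
\bibitem{Bertsekas} D.~P. Bertsekas. \emph{Dynamic Programming and Optimal Control}, Vol.~I. Athena Scientific, 1995.
\bibitem{FMKL} B.~Friedlander, M.~Morf, T.~Kailath, and L.~Ljung. New inversion formulas for matrices classified in terms of their distance from Toeplitz matrices. \emph{Linear Algebra Appl.}, 27:31--60, 1979.
\bibitem{GS} I.~Gohberg and A.~Semencul. On the inversion of finite Toeplitz matrices and their continuous analogs (in Russian). \emph{Mat. Issled.}, 7(2):201--223, 1972.
\bibitem{GCLL} Z.-C. Guo, E.~K.-W. Chu, X.~Liang, and W.-W. Lin. A decoupled form of the structure-preserving doubling algorithm with low-rank structures. arXiv:2005.08288, 2020.
\bibitem{GL} Z.-C. Guo and X.~Liang. The intrinsic Toeplitz structure and its applications in algebraic Riccati equations. arXiv:2111.13003, 2021.
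\bibitem{GLstoch} Z.-C. Guo and X.~Liang. Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically. arXiv:2207.11220, 2022.
\bibitem{GLnare} Z.-C. Guo and X.~Liang. Flexible fixed-point iteration and its applications for nonsymmetric algebraic Riccati equations. arXiv:2509.25942, 2025.
\bibitem{GLhinf} Z.-C. Guo and X.~Liang. Flexible fixed-point iterations for continuous-time algebraic Riccati equations in $H^\infty$ control. arXiv:2612.30775, 2026.
\bibitem{Hautus} M.~L.~J. Hautus. Stabilization, controllability and observability of linear autonomous systems. \emph{Indag. Math.}, 32:448--455, 1970.
\bibitem{IOW} V.~Ionescu, C.~Oar\u{a}, and M.~Weiss. \emph{Generalized Riccati Theory and Robust Control: A Popov Function Approach}. Wiley, 1999.
\bibitem{KKM} T.~Kailath, S.-Y. Kung, and M.~Morf. Displacement ranks of matrices and linear equations. \emph{J. Math. Anal. Appl.}, 68:395--407, 1979.
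\bibitem{KSH} T.~Kailath, A.~H. Sayed, and B.~Hassibi. \emph{Linear Estimation}. Prentice Hall, 2000.
\bibitem{LR} P.~Lancaster and L.~Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.
\bibitem{MOR} A.~Massoudi, M.~R. Opmeer, and T.~Reis. Analysis of an iteration method for the algebraic Riccati equation. \emph{SIAM J. Matrix Anal. Appl.}, 37(2):624--648, 2016.
\bibitem{Poloni} F.~Poloni. Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction. arXiv:2005.08903, 2020.
\bibitem{EE363} Stanford University, EE363 lecture notes. Linear quadratic regulator: Discrete-time finite horizon. \url{https://ee363.stanford.edu/lectures/015_dlqr.pdf}.
\bibitem{Trench} W.~F. Trench. An algorithm for the inversion of finite Toeplitz matrices. \emph{J. Soc. Indust. Appl. Math.}, 12:515--522, 1964.
\end{thebibliography}
}

\end{document}
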